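# Risk-Sensitive Reinforcement Learning from Human Feedback Corrupted by a Policy-Aware Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized exploration is a standard defense against corrupted feedback. Under conditional value-at-risk (CVaR), however, randomization is itself a source of risk. We study static-CVaR reinforcement learning with human feedback (RLHF) against an adversary that sees the deployed policy but must pay for control of a label before the trajectory is drawn. Consider $K$ episodes, $C$ controlled labels, $d$ reward features, and risk level $\alpha$. For known transitions and a bounded horizon, we prove that the minimax regret, up to logarithmic factors and the trivial cap $K$, is

$$\sqrt{\frac{dK}{\alpha}}+\sqrt d\,C+\min\Big\{dC,\ \Big(\frac{1-\alpha}{\alpha}\Big)^{1/5}(dCK)^{2/5}\Big\}.$$

This holds for affine preference links. It also holds for every smooth link, including the logistic link, when the displayed quantity is at most $K/d$. The last term vanishes for a risk-neutral learner. It measures the cost of concealing exploration among policies with different CVaR thresholds. We also show that an unknown budget has a polynomial price, even in dimension two: $\sqrt K$ regret on clean feedback forces $K^{3/4}$ regret under $\widetilde O(\sqrt K)$ controlled labels, and this exponent is tight.

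## I. Introduction

In RLHF, an agent learns its reward from comparisons between trajectories, so control of the annotators gives influence over the policy. Ni and Lai [1] studied this threat for the static CVaR of the return. For known transitions and a fixed link, their algorithm has regret $\widetilde O(d\sqrt{K/\alpha}+dC/\alpha)$ under $C$ label flips. Their adversary pays after seeing the trajectory and its label. It can therefore spend its whole budget on the lower tail, which produces the factor $1/\alpha$.

An attacker often has to pay earlier. It may know which policy is deployed, yet have to recruit an annotator before knowing what that annotator will be shown. We call this adversary *policy-aware* and ask how much regret it can cause.

For expected return, knowledge of the policy is worthless to the adversary. The learner can deploy a mixture of exploratory policies, and a mixture of good policies is good. This fails for CVaR. Let $\alpha\le1/2$ and $t>0$. Suppose one policy always returns $0$, while another returns $-t$ with probability $\alpha/2$ and $t$ otherwise. Both have CVaR zero, but their equal mixture has CVaR $-t/4$. A risk-averse learner must either reveal what it is exploring or pay to conceal it.

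**Our contribution:** We determine the price of this trade-off. With $\rho=(1-\alpha)/\alpha$, the cost of corruption depends on the time of payment as follows.

| The adversary pays | Corruption term in the regret |
|---|---|
| before the policy is chosen (*blind*) | $\sqrt d\,C$ |
| after seeing the policy (*policy-aware*) | $\sqrt d\,C+\min\{dC,\ \rho^{1/5}(dCK)^{2/5}\}$ |
| after seeing the label (*post-label*) | $dC/\alpha$ |

The middle row is our main result. The upper bound in the last row is from [1]. We prove the other upper bounds and all three lower bounds.

Our algorithm, *threshold-grouped probing* (TGP-CVaR-RLHF), sorts its exploratory policies by CVaR threshold and mixes only neighbors. For every horizon and every smooth link, its regret is at most $\widetilde O(d\sqrt{K/\alpha}+dC)$. Thus the tail amplification in [1] disappears when the adversary must pay before the trajectory. The sharper rates in the table hold under the conditions in the abstract.

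We then consider a learner that is not given $C$. For fixed $d\ge2$ and $\alpha<1$, a guarantee $\widetilde O(R+C)$ for all $C$ is possible exactly when $R$ is at least of order $K^{2/3}$, up to logarithms. In risk-neutral linear bandits, $R=\sqrt K$ suffices [4].

**Related work:** In *corrupted bandits*, Lykouris et al. [2] used random subsampling against an adversary that does not see the sampled action. Liu et al. [3] showed that this weak corruption costs $\sqrt d\,C$ in linear bandits. Strong corruption costs $dC$ [5], [6], with extensions to dueling and adversarial bandits in [7], [8]. Chen et al. [9] distinguish RL adversaries that act before and after seeing a deterministic policy. All these objectives are linear in the sampling distribution, so the middle row does not arise.

In *risk-sensitive learning*, clean tabular CVaR regret is studied in [10], [11]. A cost of mixing appears in [12], [13], where risk is evaluated on rewards pooled over rounds. We retain the per-episode regret of [1]. Its clean rate is $\sqrt K$, and only the adversary makes mixing necessary.

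We borrow randomized elimination from [3], clipped weights from [1], [6], [7], greedy policy covers from [16], and the classical one-step estimator [17]. The envelope inequality below is the device used in [1]. Our lower bounds use the nearly orthogonal features of [14], [15], and the post-label bound is a rare-event version of [5]. The test-and-switch rule in Section VI follows the idea of [4]. The new ingredients are the grouping by thresholds and the matching attack on one threshold at a time.

**Outline:** Sections II and III give the background and the model. Section IV describes the algorithm. Sections V and VI treat known and unknown budgets, and Section VII concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Episodic Markov Decision Processes

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state, and a known kernel. Its trajectory set $\mathcal T$ has at most $(SA)^H$ elements. Let $\Pi_{\mathcal H}$ denote the randomized history-dependent policies, and let $\Pi_{\rm D}$ be the finite subset of deterministic ones. By Kuhn's theorem [18], the trajectory laws of $\Pi_{\mathcal H}$ are exactly the mixtures of those of $\Pi_{\rm D}$. We execute a mixture by drawing one component at the start of the episode.

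### B. Static CVaR

For $r:\mathcal T\to[-1,1]$ and $\alpha\in(0,1]$, define

$$F_r(\pi,b)=b-\tfrac1\alpha\mathbb E_\pi(b-r)^+,\qquad \mathcal Q_\pi=\{q:\mathcal T\to[0,1/\alpha]\ :\ \mathbb E_\pi q=1\}.$$

The threshold form of CVaR [19] and its dual are

$$J_r(\pi)=\max_{b\in\mathbb R}F_r(\pi,b)=\min_{q\in\mathcal Q_\pi}\mathbb E_\pi[qr].$$

A maximizing $b$ exists in $[-1,1]$, and we call it a *threshold* of $\pi$. The function $F_r$ is affine in the trajectory law, and its slopes in $b$ lie in $[-\rho,1]$. Hence $J_r$ is convex in the law and has a maximizer in $\Pi_{\rm D}$.

With $\|f\|_\pi=\max_{q\in\mathcal Q_\pi}\mathbb E_\pi[q|f|]$, the dual form gives

$$|J_r(\pi)-J_{r'}(\pi)|\le\|r-r'\|_\pi. \tag{1}$$

## III. Model and Problem Formulation

### A. Reward Model and Preference Feedback

We use the normalized model of [1] and add smoothness of the link.

**Assumption III.1 (Additive linear reward).** Stage features $\phi_h(s,a)\in\mathbb R^d$ and a feasible reference trajectory $\tau_0$ are known. Let $z(\tau)$ be the feature sum of $\tau$ minus that of $\tau_0$. Then $\|z(\tau)\|_2\le1$ and $r^\star(\tau)=z(\tau)^\top\theta^\star$, where $\theta^\star$ lies in a known compact convex subset $\Theta$ of the unit ball.

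**Assumption III.2 (Smooth link).** The known link $\sigma:\mathbb R\to[0,1]$ satisfies $\sigma(x)+\sigma(-x)=1$. On $[-1,1]$, its derivative is $L_\sigma$-Lipschitz and satisfies $0<\kappa\le\sigma'\le1$. We call the link *affine* if $L_\sigma=0$.

### B. Policy-Aware Corruption

Episode $k$ has four steps.

1. The learner announces $\pi_k\in\Pi_{\mathcal H}$.
2. The adversary chooses $c_k\in\{0,1\}$, subject to $\sum_kc_k\le C$ pathwise. It knows $\theta^\star$, the algorithm, and everything generated so far.
3. Fresh randomness generates $\tau_k\sim\pi_k$ and $L_k\sim\operatorname{Ber}(\sigma(r^\star(\tau_k)))$.
4. The learner observes $\tau_k$ and a label $O_k$. If $c_k=0$, then $O_k=L_k$. Otherwise the adversary chooses $O_k$ after seeing all of Step 3.

Exchanging Steps 1 and 2 gives the blind model, in which the learner may choose $\pi_k$ with a fresh coin. Exchanging Steps 2 and 3 gives the post-label model of [1].

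### C. Regret Formulation

As in [1], we define

$$\Delta(\pi)=\max_{\pi'}J_{r^\star}(\pi')-J_{r^\star}(\pi),\qquad \operatorname{Regret}(K)=\sum_{k=1}^K\Delta(\pi_k).$$

The blind model gives the learner a coin that is hidden from the adversary but is not counted as risk. The policy-aware model has no such coin. At $\alpha=1$, the two models have the same minimax expected regret.

Throughout, $d\ge2$, $K\ge3$, and $C$ is a nonnegative integer. For a failure probability $\delta$, put

$$\Lambda=\min\{d,\ H\log(3SA)\},\qquad \iota=\log(3dK/\delta).$$

Constants in upper bounds may depend on $\kappa$ and $L_\sigma$. The notation $\widetilde O$ also hides powers of $\iota$.

## IV. TGP-CVaR-RLHF Algorithm

Each epoch selects $m=O(d\log K)$ policies that cover the surviving ones, probes them in groups, and eliminates poor policies. The subsections below define these steps.

**Algorithm 1: TGP-CVaR-RLHF**

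**Input:** $C$, $\delta$, an accuracy $\varepsilon=2^{-\ell_*}\in[1/(4K),1/2]$, and a group size $g\le m$ that is a power of two.

1. Set $\Pi_1=\Pi_{\rm D}$ and $\widehat r_0=0$.
2. For $\ell=1,\dots,\ell_*$, with $\varepsilon_\ell=2^{-\ell}$:
   - **Design:** construct the $m$ core policies of $\Pi_\ell$ by (2).
   - **Grouping:** sort them by threshold under $\widehat r_{\ell-1}$ and form consecutive groups of size $g$. The *cover* of a group is its first member if $\alpha\le1/2$ and its last member otherwise.
   - **Probing:** run two passes with the parameters in (5), and compute $\widehat r_\ell$ by (3) and (4).
   - **Elimination:** let $\Pi_{\ell+1}$ contain the policies in $\Pi_\ell$ whose value $J_{\widehat r_\ell}$ is within $2\varepsilon_\ell$ of the maximum over $\Pi_\ell$.
3. Play any member of $\Pi_{\ell_*+1}$ thereafter. Stop whenever $K$ episodes have been used.

### A. Why Group by Thresholds?

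Mixing $g$ policies spreads each unit of the adversary's budget over the group. This reduces the corruption cost from $dC$ to $dC/\sqrt g$. Mixing also loses CVaR in proportion to the spread of the thresholds. After sorting, these spreads sum to at most two, however many groups there are. The total mixing cost is then of order $\rho(g-1)/\varepsilon^2$. Balancing these two costs with the final regret $K\varepsilon$ gives the exponent $2/5$.

### B. Design over Risk Envelopes

Let $\lambda=K^{-2}$, and let $m$ be the least power of two with $m>d\log_2(1+m/(\lambda d))$. Then $d<m=O(d\log K)$.

Given $\Pi'\subseteq\Pi_{\rm D}$, start from $\Sigma_1=\lambda I$. For $i=1,\dots,m$, put $u_i(\tau)=\|z(\tau)\|_{\Sigma_i^{-1}}$ and $w_i=1/\max\{1,u_i\}$. Choose

$$(\pi^{(i)},q_i)\in\operatorname*{arg\,max}_{\pi\in\Pi',\,q\in\mathcal Q_\pi}\mathbb E_\pi[qw_iu_i^2],\qquad \Sigma_{i+1}=\Sigma_i+\mathbb E_{\pi^{(i)}}[q_iw_izz^\top]. \tag{2}$$

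The $\pi^{(i)}$ are the *core policies*, and repetitions are allowed. Write $\Sigma=\Sigma_{m+1}$.

### C. Probing and Estimation

A *pass* with parameters $M$ and $n\ge gM$ spends $n$ episodes on each group $G$. The announced mixture draws an index $I_k$. For each $i\in G$, it sets $I_k=i$ and executes $\pi^{(i)}$ with probability $M/n$. Otherwise it sets $I_k=0$ and executes the cover. Episodes with $I_k\ne0$ are *probes* and receive weight $a_k=q_{I_k}(\tau_k)/M$. All other episodes have $a_k=0$.

Let $\Theta_0\subseteq\Theta$ be a $1/(K\sqrt m)$-net of size at most $(3K\sqrt m)^d$, and write $z_k=z(\tau_k)$. The first pass gives a pilot estimate

$$\widetilde\theta\in\operatorname*{arg\,min}_{\theta\in\Theta_0}\sum_ka_k\big(\sigma(z_k^\top\theta)-O_k\big)^2,\qquad \widetilde r=z^\top\widetilde\theta. \tag{3}$$

The second pass corrects it:

$$Y(\tau,o)=\widetilde r(\tau)+\frac{o-\sigma(\widetilde r(\tau))}{\sigma'(\widetilde r(\tau))},\qquad \widehat\theta=\Sigma^{-1}\sum_ka_kw_{I_k}(\tau_k)\,z_k\,Y(\tau_k,O_k). \tag{4}$$

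The output $\widehat r$ is $z^\top\widehat\theta$ clipped to $[-1,1]$. With $c_0$ from Lemma V.2 and $c_1=9c_0^2$, epoch $\ell$ uses

$$M_\ell=\Big\lceil\frac{c_1\iota(\Lambda+L_\sigma d\varepsilon_\ell)}{\alpha\varepsilon_\ell^2}\Big\rceil,\qquad n_\ell=gM_\ell+\Big\lceil\frac{c_1\sqrt g\,C}{\varepsilon_\ell}\Big\rceil. \tag{5}$$

## V. Regret Analysis with a Known Budget

We bound the coverage of the design, the estimation error, and the cost of mixing, in that order. Appendix I proves the upper bounds, and Appendix II proves the lower bounds.

**Lemma V.1 (Envelope coverage).** For every $\pi\in\Pi'$ and $q\in\mathcal Q_\pi$, we have $\mathbb E_\pi[q\|z\|_{\Sigma^{-1}}]\le2$.

**Lemma V.2 (Estimation from probes).** Fix the core, groups, $M$, and $n$ before two passes that fit within $K$ episodes. The covers may be any policies chosen from the past. There is a constant $c_0\ge2$ such that, with conditional probability at least $1-\delta/K$, every $\pi\in\Pi'$ satisfies

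$$\|\widehat r-r^\star\|_\pi\le c_0\Big(\sqrt{\frac{\Lambda\iota}{\alpha M}}+\frac{(\Lambda+L_\sigma d)\iota}{\alpha M}+\frac{\sqrt g\,C}{n}\Big).$$

The noise terms depend on the expected number of probes $M$. The corruption term depends on the number of episodes $n$ among which they are hidden, and it contains no $\alpha$.

**Lemma V.3 (Cost of mixing).** Suppose every member $\pi$ of a group satisfies $\Delta(\pi)\le\Delta_0$ and $\|\widehat r-r^\star\|_\pi\le\varepsilon'$. Let $W$ be the range of their thresholds under $\widehat r$, and choose the cover as in Algorithm 1. A mixture of the group with weight $1-\eta$ on the cover has regret at most

$$\Delta_0+3\varepsilon'+2(1-\alpha)\eta W.$$

For $x\ge1$, define

$$\mathsf B(x)=\sqrt{dxK/\alpha}+\sqrt d\,C,\qquad \mathsf R(x)=\mathsf B(x)+\min\{dC,\ (\rho x)^{1/5}(dCK)^{2/5}\}.$$

**Theorem V.4 (Known-budget regret).** Let $\Lambda_\varepsilon=\Lambda+L_\sigma d\varepsilon$. Against a policy-aware adversary, with probability at least $1-\delta$, Algorithm 1 has regret

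$$\widetilde O\Big(K\varepsilon+\frac{d\Lambda_\varepsilon}{\alpha\varepsilon}+\frac{dC}{\sqrt g}+\frac{\rho(g-1)\Lambda_\varepsilon}{\varepsilon^2}\Big). \tag{6}$$

Suitable $\varepsilon$ and $g$ always give $\widetilde O(\mathsf R(d))$. They can be chosen to give $\widetilde O(\mathsf R(\Lambda))$ whenever

$$L_\sigma=0\quad\text{or}\quad\mathsf R(1)\le K/d. \tag{7}$$

Against a blind adversary, both tuned bounds are attainable with $\mathsf B$ in place of $\mathsf R$.

For a fixed link, let $\mathfrak M$ be the class of instances with $H=2$, $S\le2dK$, and $A\le dK$.

**Theorem V.5 (Lower bounds).** There is an absolute constant $c>0$ such that every learner, even one given $C$, has worst-case expected regret over $\mathfrak M$ at least

1. $c\min\{K,\mathsf B(1)\}/\sqrt{\log K}$ against blind adversaries;
2. $c\min\{K,\mathsf R(1)\}/\sqrt{\log K}$ against policy-aware adversaries;
3. $c\min\{K,dC/\alpha\}$ against post-label adversaries.

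Since $\mathsf R(\Lambda)\le\sqrt\Lambda\,\mathsf R(1)$, taking $\delta=1/K$ in Theorem V.4 gives the following characterization.

**Corollary V.6 (Minimax regret).** Consider any class containing $\mathfrak M$ on which $H\log(SA)$ is polylogarithmic in $dK$. Under (7), its minimax regret against policy-aware adversaries is

$$\widetilde\Theta\Big(\min\Big\{K,\ \sqrt{dK/\alpha}+\sqrt d\,C+\min\{dC,\ \rho^{1/5}(dCK)^{2/5}\}\Big\}\Big).$$

**Remark V.7 (Three different exponents).** Take the logistic link, $\alpha=1/2$, $K=d^4$, and $C=d^2$. Condition (7) holds for large $d$. Up to logarithms, the blind, policy-aware, and post-label minimax regrets over $\mathfrak M$ are $d^{5/2}$, $d^{14/5}$, and $d^3$. At $\alpha=1$, the first two are both $d^{5/2}$.

## VI. Extension to an Unknown Budget

A learner that does not know $C$ must keep checking the policies it has rejected. The checks must be concealed, and their mixing cost is paid even when no attack occurs.

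**Theorem VI.1 (Unknown-budget trade-off).** Consider policy-aware adversaries, and let $\Lambda'=\Lambda+L_\sigma d$.

1. Suppose a learner has expected regret at most $R>0$ on every uncorrupted instance in $\mathfrak M$. With budget $C=\lceil4096R\sqrt{\log K/d}\,\rceil$, its worst-case expected regret is at least
$$cK\min\Big\{1,\ \frac1\alpha\sqrt{\frac{(1-\alpha)d}{R\log K}}\Big\},$$
where $c>0$ is absolute.
2. For every horizon and every $R\in[\sqrt{d\Lambda'K/\alpha},K]$, there is a learner that is not given $C$ and satisfies the following with probability at least $1-3\delta$. Its regret is $\widetilde O(R)$ if $C=0$, and for any $C$ it is
$$\widetilde O\Big(R+\frac K\alpha\sqrt{\frac{d\Lambda'}{R}}+\sqrt d\,C\Big).$$

For an affine link and $\alpha\le1/2$, the two trade-off terms agree on $\mathfrak M$ up to logarithms and the cap $K$. For fixed $d$ and $\alpha<1$, both are of order $K/\sqrt R$ for every smooth link. Taking $R$ of order $\sqrt K$ gives the exponent $3/4$. An additive guarantee $\widetilde O(R+C)$ requires $K/\sqrt R=\widetilde O(R)$, which gives the exponent $2/3$.

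## VII. Conclusion

We have determined how the time of payment affects corrupted CVaR-RLHF. The amplification by $1/\alpha$ requires an adversary that sees the trajectory before paying. An adversary that sees only the policy exploits the learner's cost of randomizing. This creates a $(dCK)^{2/5}$ term and a polynomial price for not knowing the budget.

Our upper bounds assume known transitions, and we make no claim of computational efficiency. The exact dependence on long horizons remains open, as does the exact rate for non-affine links outside (7).

## Appendix I. Proofs of the Upper Bounds

### A. Proof of Lemma V.1

For a positive semidefinite matrix $Z$, we have $\det(I+Z)\ge1+\operatorname{tr}Z$. Hence

$$\det\Sigma_{i+1}\ge\det\Sigma_i\,\big(1+\mathbb E_{\pi^{(i)}}[q_iw_iu_i^2]\big).$$

If every maximum in (2) exceeded one, then $\det\Sigma\ge2^m\lambda^d$. But $\operatorname{tr}\Sigma\le\lambda d+m$ gives $\det\Sigma\le(\lambda+m/d)^d$, contradicting the choice of $m$.

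Thus the maximum is at most one at some step $i$. Since $w_iu_i^2=\min\{u_i,u_i^2\}$,

$$\|z\|_{\Sigma^{-1}}\le u_i\le1+w_iu_i^2.$$

Multiply by $q$ and take expectations. ∎

### B. Proof of Lemma V.2

We use Freedman's inequality [20] in the following form. Suppose martingale differences are bounded in absolute value by $b$ and their conditional variances sum to at most $v$. Then their sum has absolute value at most $\sqrt{2vx}+2bx/3$ with probability at least $1-2e^{-x}$.

*One pass.* Put $\zeta=\sqrt g\,C/n$ and

$$\nu(f)=\sum_{i=1}^m\mathbb E_{\pi^{(i)}}[q_i(\tau)f(i,\tau)].$$

Fix functions $f(i,\tau)$ and $y(\tau,o)$ with values in $[-1,1]$ before the pass. Let $\bar y(\tau)$ be the mean of $y(\tau,\cdot)$ under a clean label. We claim that, with probability at least $1-2e^{-x}$,

$$\Big|\sum_ka_kf(I_k,\tau_k)y(\tau_k,O_k)-\nu(f\bar y)\Big|\le\Big(2\zeta+\sqrt{\frac{2x}{\alpha M}}\Big)\sqrt{\nu(f^2)}+\frac{4x}{3\alpha M}. \tag{8}$$

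Let $\mathbb E_k$ condition on everything up to and including $c_k$. The pair $(I_k,\tau_k)$ is drawn afterwards. In an episode of group $G$, any function $h$ therefore satisfies

$$\mathbb E_k[a_kh(I_k,\tau_k)]=\frac1n\sum_{i\in G}\mathbb E_{\pi^{(i)}}[q_ih(i,\cdot)].$$

Summing over the pass gives $\nu(h)$. In particular, with clean labels the conditional means in (8) sum to $\nu(f\bar y)$.

The part of $\nu$ on $G$ has mass $g$. By Cauchy–Schwarz, corruption changes the $k$th conditional mean by at most

$$2c_k\mathbb E_k[a_k|f|]\le\frac{2c_k\sqrt g}{n}\sqrt{\nu(f^2)}.$$

These changes sum to at most $2\zeta\sqrt{\nu(f^2)}$ pathwise. The centered summands are bounded by $2/(\alpha M)$, and their conditional variances sum to at most $\nu(f^2)/(\alpha M)$. Freedman's inequality proves (8).

*Pilot error.* For $\theta\in\Theta_0$, let $D_\theta=\sigma(z^\top\theta)-\sigma(r^\star)$. Apply (8) with

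$$f=D_\theta,\qquad y=D_\theta/2+\sigma(r^\star)-o,\qquad x=x_1:=\log(4K|\Theta_0|/\delta)=O(d\iota).$$

Here $\bar y=D_\theta/2$. Twice the sum in (8) is the loss in (3) at $\theta$ minus the loss at $\theta^\star$, which we denote by $\mathcal L(\theta)$.

Set $\xi=2\zeta+\sqrt{2x_1/(\alpha M)}$. The right side of (8) is at most $\xi\sqrt{\nu(D_\theta^2)}+\xi^2\le\nu(D_\theta^2)/4+2\xi^2$. Hence, with probability at least $1-\delta/(2K)$, all $\theta\in\Theta_0$ satisfy

$$\tfrac12\nu(D_\theta^2)-4\xi^2\le\mathcal L(\theta)\le\tfrac32\nu(D_\theta^2)+4\xi^2.$$

The net point nearest to $\theta^\star$ has $\nu(D_\theta^2)\le K^{-2}$. Comparing $\widetilde\theta$ with this point and using $\sigma'\ge\kappa$ gives

$$\nu\big((\widetilde r-r^\star)^2\big)\le\kappa^{-2}(3K^{-2}+16\xi^2). \tag{9}$$

*Correction.* Condition on the first pass. We have $|Y|\le2/\kappa$. By Taylor's theorem, its clean mean $\bar Y$ satisfies

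$$|\bar Y-r^\star|\le\frac{L_\sigma}{2\kappa}(\widetilde r-r^\star)^2.$$

Fix $\omega$ with $\|\omega\|_{\Sigma^{-1}}=1$, and put $f(i,\tau)=w_i(\tau)\,\omega^\top\Sigma^{-1}z(\tau)$. Then $|f|\le w_iu_i\le1$. Since $w_i^2\le w_i$, definition (2) gives $\nu(f^2)\le1$. It also gives

$$|\nu(fr^\star)-\omega^\top\theta^\star|=\lambda|\omega^\top\Sigma^{-1}\theta^\star|\le\sqrt\lambda=1/K.$$

Apply (8) with $y=\kappa Y/2$ and use (9). With probability at least $1-2e^{-x_2}$, the error $|\omega^\top(\widehat\theta-\theta^\star)|$ is at most

$$\beta:=\frac1K+\frac{L_\sigma}{2\kappa^3}(3K^{-2}+16\xi^2)+\frac2\kappa\Big(2\zeta+\sqrt{\frac{2x_2}{\alpha M}}+\frac{4x_2}{3\alpha M}\Big).$$

*Union bound.* Let $\omega$ range over the smaller of two sets: the normalized nonzero features, or a $1/2$-net of the $\Sigma^{-1}$-unit sphere of size at most $5^d$. Some $x_2=O(\Lambda\iota)$ makes the total failure probability at most $\delta/(2K)$. In either case, every trajectory satisfies

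$$|z^\top(\widehat\theta-\theta^\star)|\le2\beta\|z\|_{\Sigma^{-1}}.$$

Clipping cannot increase the error, so Lemma V.1 gives $\|\widehat r-r^\star\|_\pi\le4\beta$.

Finally, $M\le K$ implies $1/K\le1/(\alpha M)$. We may also assume $\zeta\le1$, because the error never exceeds two. Substitution into $\beta$ proves the lemma. ∎

### C. Proof of Lemma V.3

Let $b$ be the threshold of the cover. It is the smallest threshold when $\rho\ge1$ and the largest when $\rho<1$. The slope bounds on $F$ show that every member $\pi$ satisfies

$$F_{\widehat r}(\pi,b)\ge J_{\widehat r}(\pi)-\min\{1,\rho\}W.$$

The cover has no such loss, and $\min\{1,\rho\}\le2(1-\alpha)$.

Put $D=|\widehat r-r^\star|$. The event $\{D>\varepsilon'\}$ has probability at most $\alpha$ under $\pi$. Otherwise its normalized indicator would be an envelope contradicting $\|D\|_\pi\le\varepsilon'$. Thus some envelope dominates $\alpha^{-1}\mathbf 1\{D>\varepsilon'\}$, and so $\alpha^{-1}\mathbb E_\pi(D-\varepsilon')^+\le\varepsilon'$.

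Since $(b-\varepsilon'-r^\star)^+\le(b-\widehat r)^++(D-\varepsilon')^+$, we obtain

$$F_{r^\star}(\pi,b-\varepsilon')\ge F_{\widehat r}(\pi,b)-2\varepsilon'.$$

By (1), $J_{\widehat r}(\pi)\ge J_{r^\star}(\pi)-\varepsilon'$. Averaging these inequalities over the mixture, at the common argument $b-\varepsilon'$, proves the claim. ∎

### D. Proof of Theorem V.4

*Elimination.* By (5) and Lemma V.2, with probability at least $1-\delta$, every completed epoch satisfies $\|\widehat r_\ell-r^\star\|_\pi\le\varepsilon_\ell$ on $\Pi_\ell$. By (1), an optimal policy always survives and $\Delta\le4\varepsilon_\ell$ on $\Pi_{\ell+1}$. The corresponding bounds for $\widehat r_0$ and $\Pi_1$ hold with $\varepsilon_0=1$.

*Summation.* In epoch $\ell$, the weight away from the cover is $(g-1)M_\ell/n_\ell$. The threshold ranges satisfy $\sum_GW_G\le2$. By Lemma V.3, the regret of this epoch, whether completed or not, is at most

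$$2\sum_Gn_\ell\Big(14\varepsilon_\ell+2(1-\alpha)\frac{(g-1)M_\ell}{n_\ell}W_G\Big)\le28\frac mgn_\ell\varepsilon_\ell+8(1-\alpha)(g-1)M_\ell.$$

The episodes after the last epoch cost at most $4K\varepsilon$. Substituting (5) and summing over $O(\log K)$ epochs proves (6).

*Tuning.* Take $x=d$, or take $x=\Lambda$ under (7). Put $R=\mathsf R(x)$. We may assume $R\le K$, since regret is at most $2K$. Choose a dyadic $\varepsilon\in(R/(4K),R/(2K)]$.

In both cases $\Lambda_\varepsilon=O(x)$; for $x=\Lambda$, this follows from (7) and $\mathsf R(\Lambda)\le\sqrt\Lambda\,\mathsf R(1)$. The first two terms of (6) are therefore $O(R)$.

If $dC\le R$, take $g=1$. Otherwise $R^5\ge\rho x\,d^2C^2K^2$ and $1<(dC/R)^2\le d$. Let $g$ be the largest power of two not exceeding $(dC/R)^2$. Then

$$\frac{dC}{\sqrt g}\le\sqrt2R,\qquad \frac{\rho gx}{\varepsilon^2}\le\frac{16\rho x\,d^2C^2K^2}{R^4}\le16R.$$

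*Blind adversaries.* Take $g=m$, draw $I_k$ after the adversary commits, and announce only the drawn policy. Lemma V.2 is unchanged. Every announced policy belongs to $\Pi_\ell$, so the mixing term disappears. Tune $\varepsilon$ with $R=\mathsf B(x)$. ∎

## Appendix II. Proofs of the Lower Bounds

In this appendix, $\gtrsim$ and $\lesssim$ hide absolute constants.

### A. The Hard Instances

*Features.* Fix $N\in\{1,\dots,d-1\}$ and $\varepsilon\in(0,1/64]$. There is a default action $0$ and there are $N$ blocks of $K$ actions each. Write $j(a)$ for the block of $a$, with $j(0)=0$.

Give each block its own $d'=\lfloor(d-1)/N\rfloor\ge d/(4N)$ coordinates of $\mathbb R^{d-1}$. Choose unit vectors $v_a$ on these coordinates such that distinct actions satisfy

$$|\langle v_a,v_{a'}\rangle|\le\gamma:=\min\{1,\ 4\sqrt{N\log K/d}\}.$$

Such vectors exist. If $\gamma<1$, Hoeffding's inequality shows that a pair of normalized random sign vectors violates the bound with probability at most $2e^{-d'\gamma^2/2}\le2K^{-2}$. A block has fewer than $K^2/2$ pairs.

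*Dynamics.* The first action $a$ leads to a state $a^-$ with probability $\alpha/2$ and to a state $a^+$ otherwise. The second action has no effect. Set $t_0=1/16$ and $t_j=(1+j/N)/64$ for $j\ge1$. The only nonzero features are

$$\phi_2(a^+)=\big(2(t_0+t_{j(a)}),\,0\big),\qquad \phi_2(a^-)=\big(2(t_0-t_{j(a)}-2\varepsilon),\,v_a/2\big),$$

where the second formula applies only to $a\ne0$. The reference passes through $0^-$, and $\Theta$ is the unit ball.

The null parameter is $\theta^0=(1/2,0)$. Each *target* $a\ne0$ has an alternative $\theta^a=(1/2,8\varepsilon v_a)$. These instances belong to $\mathfrak M$. Their returns lie in $[-1/8,1/8]$, so their clean label probabilities lie in $[1/4,3/4]$.

*Values.* An action $a'$ in block $j$ returns $t_0+t_j$ or $t_0-t_j+2\mu_{a'}$. Here $\mu_0=0$. For $a'\ne0$, we have $\mu_{a'}=-\varepsilon$ under $\theta^0$ and $\mu_{a'}=-\varepsilon+2\varepsilon\langle v_{a'},v_a\rangle$ under $\theta^a$.

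Let $\psi(x)=\frac12(-x)^++\rho x^+$. Then

$$\begin{aligned}F_{r^\star}(a',t_0+b)&=t_0+b-\tfrac12(b+t_j-2\mu_{a'})^+-\big(\tfrac1\alpha-\tfrac12\big)(b-t_j)^+\\&\le t_0+\mu_{a'}-\psi(b-t_j).\end{aligned} \tag{10}$$

Equality holds at $b=t_j$, because $\mu_{a'}\le\varepsilon\le t_j$. The optimal value is therefore $t_0$ under the null and $t_0+\varepsilon$ under each alternative.

Let $p_k$ be the first-action distribution of $\pi_k$. The function $b\mapsto\sum_ap_k(a)\psi(b-t_{j(a)})$ is piecewise linear and nonnegative, so it is minimized at some $t_{j_k}$. Break ties by a fixed rule. By (10), the regret under an alternative is at least $\varepsilon p_k(0)$. Under the null,

$$\Delta(\pi_k)\ge\varepsilon(1-p_k(0))+\sum_ap_k(a)\,\psi(t_{j_k}-t_{j(a)}). \tag{11}$$

*Exposed and concealed exploration.* For $a\ne0$ and $j\ge1$, define

$$T_a=\sum_kp_k(a),\qquad X_j=\#\{k:j_k=j\},\qquad U_j=\sum_{k:\,j_k\ne j}\ \sum_{a:\,j(a)=j}p_k(a).$$

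Thus $X_j$ counts the episodes that expose block $j$, while $U_j$ measures its exploration at other thresholds.

Let $P_0$ be the law of the learner's transcript under the uncorrupted null. Write $\mathbb E_0$ for its expectation and $R_0$ for the expected regret. With $\bar U=N^{-1}\sum_j\mathbb E_0U_j$, inequality (11) gives

$$\sum_{a\ne0}\mathbb E_0T_a\le\frac{R_0}\varepsilon,\qquad \sum_{j\ge1}\mathbb E_0X_j\le\frac{R_0}\varepsilon,\qquad (1-\alpha)\bar U\le128R_0. \tag{12}$$

The first bound is immediate. For the second, $j_k\ge1$ implies $\psi(t_{j_k}-t_0)\ge1/64\ge\varepsilon$, and hence $\Delta(\pi_k)\ge\varepsilon$. For the third, distinct $t_j$ differ by at least $1/(64N)$, and $\psi(x)\ge(1-\alpha)|x|/2$.

### B. Change of Measure

Let $R_C$ be the learner's worst-case expected regret over $\mathfrak M$ with budget $C$. Each argument below establishes

$$R_C\ge\varepsilon K/16. \tag{13}$$

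Since $R_C\ge R_0$, we may always assume $R_0\le\varepsilon K/16$ when proving (13).

**Lemma A.1.** For each target $a$, consider an attack under $\theta^a$ that may exceed its budget, and let $Q_a$ be the resulting law. Suppose that, on average over targets, the transcript divergence $\operatorname{KL}(P_0\|Q_a)$ is at most $1/32$ and $Q_a(\sum_kc_k>C)$ is at most $3/8$. Then (13) holds.

*Proof.* Let $E=\{\sum_kp_k(0)\ge K/2\}$. By (12) and Markov's inequality, $P_0(E)\ge7/8$. Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$.

Stop each attack when its budget is exhausted. This changes the run only if the original attack exceeds the budget. Under the stopped attacks, $E$ therefore has average probability at least $7/8-1/8-3/8=3/8$. On $E$, the regret is at least $\varepsilon K/2$. ∎

We compute divergences by the chain rule and the Bernoulli bound $\operatorname{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Under target $a$, an unattacked play of $a'\ne0$ contributes at most

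$$\frac\alpha2\cdot\frac{16}3\big(4\varepsilon\langle v_{a'},v_a\rangle\big)^2\le43\alpha\varepsilon^2\langle v_{a'},v_a\rangle^2. \tag{14}$$

The default action contributes zero.

### C. The Threshold Attack

To *mask* an episode, the adversary sets $c_k=1$ with probability $\eta=16\varepsilon\gamma$, using a fresh coin. Suppose it has paid and the learner plays a non-target action. Let $p^0$ and $p^a$ be the null and alternative label probabilities of the realized trajectory. The adversary returns a Bernoulli label with mean

$$p^a+(p^0-p^a)/\eta.$$

This is a probability because $|p^0-p^a|\le\eta/4$. On the target action, it returns the clean label. In a masked episode, every non-target label thus has exactly its null law.

By (12), the average of $\mathbb E_0T_a$ over the $NK$ targets is at most $1/16$. By (14), plays of the target contribute less than $1/64$ to the average divergence.

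**Lemma A.2.** Against policy-aware adversaries, (13) holds whenever

$$C\ge\max\{1,\ 1024\gamma R_0/N\}\qquad\text{and}\qquad43\alpha\varepsilon^2\gamma^2\bar U\le1/64.$$

*Proof.* Under target $a$, mask exactly the episodes with $j_k=j(a)$. The adversary can compute $j_k$ from the announced policy. Apart from the target, only the plays counted by $U_{j(a)}$ contribute to the divergence. By (14), the average divergence is at most $1/64+43\alpha\varepsilon^2\gamma^2\bar U\le1/32$.

Put $\bar X=C/(8\eta)$. By (12), the average of $P_0(X_{j(a)}>\bar X)$ is at most

$$\frac{R_0}{\varepsilon N\bar X}=\frac{128\gamma R_0}{NC}\le\frac18.$$

By Pinsker's inequality, the corresponding average under $Q_a$ is at most $1/4$.

The first $\lfloor\bar X\rfloor$ masking coins have expected sum at most $C/8$, so their sum exceeds $C$ with probability at most $1/8$. The average probability of exceeding the budget is therefore at most $3/8$. Apply Lemma A.1. ∎

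### D. Proof of Theorem V.5

*Statistical term.* Take $N=d-1$ and make no attack. By (12) and (14), the average divergence is at most $43\alpha\varepsilon^2K/(16N)$. Lemma A.1 with $\varepsilon=\min\{1/64,\frac1{10}\sqrt{N/(\alpha K)}\}$ gives

$$R_C\gtrsim\min\{K,\sqrt{dK/\alpha}\}.$$

This settles $C=0$, so assume $C\ge1$ below.

*Blind adversaries.* Take $N=1$ and $\varepsilon=\min\{1/64,\ C/(64\gamma K)\}$, and mask every episode. Only the target contributes to the divergence, and the expected expenditure is $\eta K\le C/4$. Markov's inequality and Lemma A.1 give

$$R_C\gtrsim\min\{K,\ C\sqrt{d/\log K}\}. \tag{15}$$

This proves Part 1. Both bounds also apply to policy-aware adversaries.

*Policy-aware adversaries.* It remains to obtain the last term of $\mathsf R(1)$. We may assume $\alpha<1$. We may also assume $R_C\le(d-1)C/1024$, since otherwise $R_C\gtrsim dC$. If the minimum in (15) is $K$, we are done. Otherwise $R_C^2\log K/(dC^2)\gtrsim1$, and so

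$$N:=\min\Big\{d-1,\ \Big\lceil\frac{2^{24}R_C^2\log K}{dC^2}\Big\rceil\Big\}\lesssim\frac{R_C^2\log K}{dC^2}.$$

This choice satisfies $C\ge1024\gamma R_C/N$. To check this, use $\gamma\le1$ when $N=d-1$, and $\gamma\le4\sqrt{N\log K/d}$ otherwise.

Take $\varepsilon=\min\{1/64,\ c'\sqrt{\rho/(\gamma^2R_C)}\}$ for a small absolute constant $c'$. Since $R_0\le R_C$, the last bound in (12) verifies the remaining hypothesis of Lemma A.2. Hence either $R_C\gtrsim K$ or

$$R_C^3\gtrsim\frac{\rho K^2}{\gamma^2}\gtrsim\frac{\rho K^2d}{N\log K}\gtrsim\frac{\rho K^2d^2C^2}{R_C^2\log^2K}.$$

The latter gives $R_C\gtrsim\rho^{1/5}(dCK/\log K)^{2/5}$ and proves Part 2.

*Post-label adversaries.* Take $N=d-1$ and $\varepsilon=1/64$. The adversary maximally couples the clean label with a label having the null law, and pays only when they differ. The transcript law is then exactly $P_0$.

A play in the target's block requires a flip with probability at most $2\alpha\varepsilon$, and other plays require none. By (12), the average expected expenditure is at most $2\alpha R_0/N$. Either $R_0>NC/(8\alpha)$, or Markov's inequality and Lemma A.1 give $R_C\ge K/1024$. This proves Part 3. ∎

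## Appendix III. Proofs for an Unknown Budget

### A. Proof of Theorem VI.1, Part 1

Assume $\alpha<1$, and take $N=1$ in Appendix II. Every episode counted in $U_1$ has $j_k=0$, and $\psi(t_0-t_1)=\rho/32$. Thus (11) gives $\bar U\le32R/\rho$.

The stated budget is at least $\max\{1,1024\gamma R\}$. For a small absolute constant $c'$, Lemma A.2 therefore applies with

$$\varepsilon=\min\{1/64,\ c'\sqrt{\rho/(\alpha\gamma^2R)}\}.$$

Substituting $\gamma^2\le16\log K/d$ into (13) proves the claim. ∎

### B. Proof of Theorem VI.1, Part 2

*Base learner.* Use Algorithm 1 with input budget zero, $g=1$, and $\varepsilon$ of order $R/K$. It proposes policies in $\Pi_{\rm D}$. By (6), on clean data its regret is at most a known $\bar R=\widetilde O(R)$ with probability at least $1-\delta$.

*Audits.* Construct a core for all of $\Pi_{\rm D}$ and treat it as one group of size $m$. Set $M=\lceil\alpha R/m\rceil$. Period $t=0,1,\dots$ consists of two passes with $n_t=2^{t+1}mM$ and produces an estimate $\widehat r_t$. The probability of a probe is at most $1/2$ in every episode.

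By Lemma V.2 and the trivial error bound of two, with probability at least $1-\delta$, all completed periods satisfy

$$\max_{\pi\in\Pi_{\rm D}}\|\widehat r_t-r^\star\|_\pi\le\beta_t:=\bar\beta+\frac{c_0\sqrt m\,C}{n_t},\qquad \bar\beta:=2c_0\sqrt{\frac{\Lambda'\iota}{\alpha M}}.$$

*Covers.* Period zero uses any cover. From period one onward, the cover is the base learner's pending proposal. The base learner receives the observation and advances only when $I_k=0$.

In period $t\ge1$, let $\widehat\Delta_k\in[0,2]$ be the regret of the cover computed under $\widehat r_{t-1}$. By (1), it differs from the true regret of the cover by at most $2\beta_{t-1}$. Put

$$j_*=\lceil\log_2(K/\delta)\rceil,\qquad \Gamma=j_*\bar R+2K\bar\beta.$$

Once $\sum_k\widehat\Delta_k$ exceeds $\Gamma$, discard the base learner. From then on, use a maximizer of $J_{\widehat r_{t-1}}$ in $\Pi_{\rm D}$ as the cover in period $t$. Thus $\sum_k\widehat\Delta_k\le\Gamma+2$ always. None of these rules uses $C$.

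*Cost of auditing.* For $b\in[-1,1]$, every policy satisfies $1-2/\alpha\le F_{r^\star}(\pi,b)\le1$. Evaluate the mixture at the cover's true threshold. Probing then adds at most $2mM/(\alpha n_t)$ regret per episode, or $4mM/\alpha$ per period.

There are $O(\log K)$ periods, and period zero costs at most $8mM$. The assumed range of $R$ implies $R\ge d/\alpha$, so these costs total $\widetilde O(R)$.

*Clean feedback.* If $C=0$, the observations passed to the base learner form a clean run. With probability at least $1-\delta$, there are no $j_*$ consecutive probes. Each proposal then serves as the cover at most $j_*$ times.

Up to any switch, the true regrets of these covers therefore sum to at most $j_*\bar R$, and their estimated regrets sum to at most $\Gamma$. Hence no switch occurs, and the total regret is $\widetilde O(R)$.

*Arbitrary budget.* On the audit event, the true regrets of the covers after period zero sum to at most

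$$\Gamma+2+2K\bar\beta+\sum_{t\ge1}4n_t\frac{c_0\sqrt m\,C}{n_{t-1}}=\widetilde O\big(R+K\bar\beta+\sqrt d\,C\big),$$

where the sum runs over the periods that begin. Since $\bar\beta=\widetilde O(\alpha^{-1}\sqrt{d\Lambda'/R})$, adding the cost of auditing completes the proof. ∎
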